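# Every Compact Class has a Best Asymptotically Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho showed that an orthonormal basis which is unconditional for a function class is optimal for thresholding in that class. We treat classes with no symmetry at all. Call a Riesz basis asymptotically orthonormal if its Gram matrix is the identity plus a compact operator. We prove that every compact class has a best basis of this kind, which can be taken arbitrarily close to orthonormal. For classes with polynomially decaying tails we give an exact formula for its performance, in terms of Khintchine-type inequalities for random members of the class. A companion formula covers all Riesz bases and frames. (Performance is measured by the exponent in the worst-case rate of convergence.)

The main step replaces an arbitrary bounded continuous frame by a single basis, with only a logarithmic loss in thresholding error. As an application we find the best exponent for superpositions of oscillating singularities. It lies strictly between the wavelet exponent and the minimax exponent.

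**Key Words.** Best Basis. Thresholding. Critical Exponent. Khintchine's Inequality. Minimax Theorem. Continuous Frames. Oscillating Singularities.

## 1 Introduction

Given a class of signals, in which basis should we compress and de-noise them? Donoho [6] posed this question and answered it for classes which have an orthonormal unconditional basis. Such a class is a union of hyperrectangles, and Khintchine's inequality shows that no rotation makes a hyperrectangle essentially sparser.

Many classes have no such basis, and [6, Section 11.3] points out that empirical classes are unlikely to. The usual practice is then to construct a representation by hand and look for an embedded cube which shows it to be optimal. When the two bounds differ, we do not know which is at fault. Nor is it clear that there is a best basis to be found.

This paper solves the problem for general classes, provided we allow an arbitrarily small departure from orthogonality. We prove three things.

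1. Every compact class has a best asymptotically orthonormal basis.
2. Under the tail condition used in [6], the exponent of that basis is the value of a dual problem which makes no reference to bases. The only obstruction to sparsity is a random member of the class which obeys a Khintchine-type inequality.
3. Every bounded continuous frame can be replaced by one basis which is as good for thresholding, up to logarithms, on all signals with polynomially decaying tails. No localization or group structure is needed.

The set of bases is not convex, but the set of continuous frames is, and there a minimax theorem holds. The third result lets us return from the convex problem to a basis. The departure from orthogonality cannot be dropped: Section 10 shows that it can improve the rate by a power.

## 2 Diagonal Processes in Bases and Transforms

We identify the signal space with real $\ell^2$. We write $\|\cdot\|$ for the $\ell^2$ norm and the operator norm, $P_N$ for projection on the first $N$ coordinates, and $u\otimes u$ for the map $x\mapsto\langle x,u\rangle u$. Positive constants $c,C$ may change from line to line.

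A *class* is a nonempty compact set $\Theta\subset\ell^2$. Put
$$\mathcal T_\alpha=\{\theta:\|\theta-P_N\theta\|\le (N+1)^{-\alpha}\text{ for all }N\ge0\}.$$
As in [6], $\Theta$ is *minimally tail compact* if $\Theta\subset C\,\mathcal T_\alpha$ for some $C,\alpha>0$.

The error of thresholding a coefficient sequence $x$ at level $\delta$ is measured by
$$e(\delta,x)=\sum_i\min(x_i^2,\delta^2).$$
With $\|x\|_0^0$ the number of nonzero entries, we have
$$\delta^2\,\#\{i:|x_i|>\delta\}\le e(\delta,x)\le\delta^{2-p}\|x\|_p^p,\qquad 0\le p\le2,\tag{1}$$
$$e(\delta,x+x')\le 2e(\delta,x)+2e(\delta,x').\tag{2}$$
The *critical exponent* is
$$p^*(\Theta)=\inf\{p\in(0,2]:\sup_\Theta\|\theta\|_p<\infty\}.$$
By (1) it is also the infimum of the $p$ for which $\sup_\Theta e(\delta,\theta)=O(\delta^{2-p})$. It governs compression as well: for $p>p^*$, keeping the $n$ largest coefficients gives error $O(n^{1/2-1/p})$.

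**Definition 1** *A **frame** is an operator $A:\ell^2\to\ell^2$ which is bounded above and below. We write $(A\theta)_i=\langle\theta,v_i\rangle$ and call the $v_i$ its rows. Its **distortion** is $\|A^*A-I\|$. A **basis** is an invertible frame. A basis is **asymptotically orthonormal** (a.o.) if $A^*A-I$ is compact.*

Thus a basis is the coefficient map of a Riesz basis, and orthonormal bases are the bases of distortion 0. Any frame can be rescaled to have distortion less than 1. Since reconstruction from frame coefficients is stable, we judge $A$ by the exponent $p^*(A\Theta)$.

**Definition 2** *A **transform** is a Borel measure $\nu$ on the unit sphere of $\ell^2$ for which the weak integral $S_\nu=\int u\otimes u\,d\nu$ is a bounded operator with distortion $\|S_\nu-I\|<1$. We set*
$$e_\nu(\delta,\theta)=\int\min(\langle\theta,u\rangle^2,\delta^2)\,d\nu(u).$$

A transform is $\sigma$-finite, since each set $\{|u_i|>t\}$ has finite measure. A frame $A$ of distortion less than 1 gives a transform $\nu_A$, with mass $\|v_i\|^2$ at $v_i/\|v_i\|$ for each nonzero row. Then $S_{\nu_A}=A^*A$, and since $\|v_i\|^2\le2$,
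$$\int|\langle\theta,u\rangle|^p\,d\nu_A\le2\|A\theta\|_p^p,\qquad 0<p\le2.\tag{3}$$
In the same way, every bounded continuous frame gives a transform after rescaling. Examples are continuous wavelet transforms and undecimated filter banks. Averaging $\nu_U$ over a random orthonormal basis $U$ also gives a transform.

## 3 Khintchine Pairs

Suppose $\Theta$ contains a finite-dimensional hyperrectangle with half-sides $\tau_i$, and let $X$ be a uniformly chosen vertex. The proof of [6, Lemma 4] shows that for every unit vector $u$,
$$\mathbb E|\langle X,u\rangle|^p\ge c_p\sum_i\tau_i^pu_i^2 .\tag{4}$$
We keep the form of this inequality and discard the hyperrectangle.

**Definition 3** *Let $0<p<2$. A **Khintchine pair** of order $p$ for $\Theta$ is a random element $X$ of $\Theta$, together with a symmetric operator $Q$ of finite rank, such that*
$$\mathbb E|\langle X,u\rangle|^p\ge\langle Qu,u\rangle\qquad\text{whenever }\|u\|=1.$$
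*For $0\le\eta<1$, set*
$$K_{p,\eta}(\Theta)=\sup\,(\operatorname{tr}Q-\eta\operatorname{tr}|Q|),$$
*the supremum being over all such pairs.*

The operator $Q$ need not be positive. If $\nu$ has distortion at most $\eta$, integrating the defining inequality gives
$$\mathbb E\int|\langle X,u\rangle|^p\,d\nu\ge\operatorname{tr}(QS_\nu)\ge\operatorname{tr}Q-\eta\operatorname{tr}|Q|.\tag{5}$$
By (3), every frame of distortion at most $\eta$ therefore obeys
$$2\,\mathbb E\|AX\|_p^p\ge\operatorname{tr}Q-\eta\operatorname{tr}|Q|,\qquad 2\sup_\Theta\|A\theta\|_p^p\ge K_{p,\eta}(\Theta).\tag{6}$$

The condition on $X$ concerns one direction at a time. It can hold with $\operatorname{tr}Q$ large even when $X$ takes few values and $\Theta$ contains no large cube. Our thesis is that *these inequalities account for every failure of sparsity.*

## 4 Main Result

**Theorem 4** *Let $\Theta$ be any class.*

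*(a) There is an a.o. basis $A_0$ such that*
$$p^*(A_0\Theta)\le p^*(A\Theta)\quad\text{for every a.o. basis }A.$$
*Its distortion can be made as small as we please.*

*(b) Write $p^\sharp(\Theta)=p^*(A_0\Theta)$. If $\Theta$ is minimally tail compact, then*
$$p^\sharp(\Theta)=\inf\{p:K_{p,\eta}(\Theta)<\infty\text{ for every }\eta\in(0,1)\},\tag{7}$$
$$\inf_{\text{bases}}p^*(A\Theta)=\inf_{\text{frames}}p^*(A\Theta)=\inf\{p:K_{p,\eta}(\Theta)<\infty\text{ for some }\eta\in(0,1)\}.\tag{8}$$
*Here $p$ ranges over $(0,2)$, and an empty infimum is read as 2.*

For a solid orthosymmetric class, (4) gives $K_{p,\eta}=\infty$ for all $\eta<1$ and $p<p^*(\Theta)$. The natural basis is then best, as in [6]. Section 8 gives a convex class for which hyperrectangles do not yield the right exponent.

The proof rests on two theorems. The first solves the convex problem exactly.

**Theorem 5** *For every class $\Theta$, $0<p<2$ and $0\le\eta<1$,*
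$$\min_{\|S_\nu-I\|\le\eta}\ \sup_{\theta\in\Theta}\int|\langle\theta,u\rangle|^p\,d\nu=K_{p,\eta}(\Theta).$$

The second says that transforms are no better than bases. The basis it provides does not depend on the class or on the threshold.

**Theorem 6** *Let $\nu$ be a transform and $\kappa>0$. There is a basis $B$ such that $B^*B-S_\nu$ is compact with norm at most $\kappa$, and for every $\alpha>0$,*
$$e(\delta,B\theta)\le C_\alpha\log^6(1/\delta)\,\bigl(\delta^2+e_\nu(\delta,\theta)\bigr),\qquad\theta\in\mathcal T_\alpha,\quad 0<\delta\le\tfrac12 .$$
*The constant does not depend on $\theta$ or $\delta$.*

We prove these in Sections 5 and 6, and deduce Theorem 4 in Section 7.

## 5 Duality

**Proof of Theorem 5.** By (5), no transform gives less than $K=K_{p,\eta}(\Theta)$. We assume $K<\infty$ and construct a transform which attains it. The case $\Theta=\{0\}$ is trivial.

First let $F\subset\Theta$ be finite, with span $V\neq\{0\}$. Let $\mathcal A$ be the set of pairs $(S,(r_\theta)_{\theta\in F})$ such that
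$$S=\int u\otimes u\,d\nu,\qquad r_\theta\ge\int|\langle\theta,u\rangle|^p\,d\nu$$
for some finite measure $\nu$ on the unit sphere of $V$. This is a convex cone. It is closed, because the sphere is compact and the mass of $\nu$ is $\operatorname{tr}S$. Let $\mathcal B$ be the compact convex set of pairs $(S,(K,\dots,K))$ with $S$ symmetric on $V$ and $\|S-I\|\le\eta$.

We claim that $\mathcal A$ meets $\mathcal B$. Otherwise some functional $\sum\lambda_\theta r_\theta-\operatorname{tr}(QS)$, with $Q$ symmetric, is nonnegative on $\mathcal A$ and negative on $\mathcal B$. Taking $\nu=0$ shows that $\lambda_\theta\ge0$. Taking point masses gives
$$\sum_F\lambda_\theta|\langle\theta,u\rangle|^p\ge\langle Qu,u\rangle,\qquad u\in V,\ \|u\|=1.\tag{9}$$
Taking $S=I-\eta\operatorname{sgn}Q$ in $\mathcal B$ gives
$$K\sum_F\lambda_\theta<\operatorname{tr}Q-\eta\operatorname{tr}|Q|.\tag{10}$$
If all $\lambda_\theta$ vanished, (9) would give $Q\le0$, contrary to (10). So we may assume $\sum\lambda_\theta=1$. Since $p<2$, (9) persists for $u\in V$ with $\|u\|\le1$. Extending $Q$ by zero on $V^\perp$, we get (9) for every unit vector in $\ell^2$. This is a Khintchine pair, and (10) contradicts the definition of $K$. The claim follows.

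Now let $(\theta_i)$ be dense in $\Theta$, with $\theta_1\ne0$ and closed span $H$. Let $\nu_m$ be the measure which the claim provides for $F=\{\theta_1,\dots,\theta_m\}$. Give the punctured ball $\{u\in H:0<\|u\|\le1\}$ the weak topology, in which it is locally compact, separable and metrizable. It is covered by the open sets $\{|\langle\theta_i,u\rangle|>t\}$, and these have $\nu_m$-measure at most $Kt^{-p}$ for $m\ge i$. Hence a subsequence of $(\nu_m)$ converges vaguely to a measure $\nu'$. By lower semicontinuity, $\int|\langle\theta_i,u\rangle|^pd\nu'\le K$ for all $i$. Fatou's lemma extends this to all $\theta\in\Theta$.

Let $x$ be a finite combination of the $\theta_i$, and write
$$\langle x,u\rangle^2=(\langle x,u\rangle^2-t^2)_++\min(\langle x,u\rangle^2,t^2).$$
The first term is continuous with compact support. The second has integral at most $C_xt^{2-p}$, both for $\nu'$ and for all $\nu_m$ with $m$ large. Letting $m\to\infty$ along the subsequence and then $t\to0$, we obtain
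$$(1-\eta)\|x\|^2\le\int\langle x,u\rangle^2d\nu'\le(1+\eta)\|x\|^2 .$$
This extends to all $x\in H$ by Fatou's lemma and continuity.

Finally, push the measure $\|u\|^2d\nu'$ to the sphere by $u\mapsto u/\|u\|$. This preserves the quadratic form and does not increase the integrals of $p$-th powers. Adding unit masses on an orthonormal basis of $H^\perp$ gives the required transform. ∎

## 6 From Transforms to Bases

We first sample the transform to get a frame, and then remove the redundancy of the frame.

**Lemma 7** *Theorem 6 holds with a frame $A$ in place of the basis $B$, and with $\log^5$ in place of $\log^6$.*

**Proof.** We may assume that $\lambda=1-\|S_\nu-I\|-\kappa$ is positive. Let $\Omega_0=\emptyset$, and for $j\ge1$ let $\Omega_j$ be the set of unit vectors with $\|P_{2^j}u\|>2^{-j}$. These sets increase to the whole sphere, and
$$\nu(\Omega_j)\le4^j\operatorname{tr}(P_{2^j}S_\nu)\le2\cdot8^j.$$
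For $0<\alpha\le1$, $\theta\in\mathcal T_\alpha$ and unit vectors $u\notin\Omega_j$,
$$|\langle\theta,u\rangle|\le2^{-j}+2^{-j\alpha}\le2^{1-j\alpha}.\tag{11}$$

Fix a large integer $R$, and put $\rho_j=Rj^4$ and $m_j=2\cdot8^j\rho_j$. Divide the restriction of $\nu$ to $\Omega_j\setminus\Omega_{j-1}$ by $2\cdot8^j$, and complete it to a probability measure by a mass at 0. Draw $u_{j,1},\dots,u_{j,m_j}$ from this law, all draws being independent. Let $A$ have rows $\rho_j^{-1/2}u_{j,i}$.

*Frame bounds.* The operators
$$\Delta_j=\rho_j^{-1}\sum_iu_{j,i}\otimes u_{j,i}-\int_{\Omega_j\setminus\Omega_{j-1}}u\otimes u\,d\nu$$
are compact and have mean zero. Rudelson's inequality [18] states that, for $m\ge2$ vectors $x_i$ in Hilbert space and independent random signs $s_i$,
$$\mathbb E\Bigl\|\sum s_i\,x_i\otimes x_i\Bigr\|\le C\sqrt{\log m}\,\max_i\|x_i\|\,\Bigl\|\sum x_i\otimes x_i\Bigr\|^{1/2}.$$
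By symmetrization it gives
$$\mathbb E\|\Delta_j\|\le C(\rho_j^{-1}\log m_j)^{1/2}(2+\mathbb E\|\Delta_j\|)^{1/2},$$
and so $\mathbb E\|\Delta_j\|\le C(R^{-1}\log R)^{1/2}j^{-3/2}$. For large $R$, the event $\mathcal G=\{\sum\|\Delta_j\|\le\kappa\}$ has probability at least $1/2$. On $\mathcal G$, the operator $A^*A-S_\nu=\sum\Delta_j$ is compact with norm at most $\kappa$, and $\lambda I\le A^*A\le2I$.

*One signal.* Fix positive integers $l,r,k$, and set
$$\alpha=1/l,\qquad\delta=2^{-r},\qquad J=l(r+1),\qquad n=4\rho_Jk,$$
$$\Gamma=\{\theta\in\mathcal T_\alpha:e_\nu(\delta,\theta)\le k\delta^2\},\qquad Z(\theta)=\delta^{-2}e(\delta,A\theta).$$
Write $\xi=\langle\theta,u_{j,i}\rangle$. For $j\le J$, the corresponding term of $e(\delta,A\theta)$ is at most $\min(\xi^2,\delta^2)$. For $j>J$ and $\theta\in\Gamma$, (11) gives $|\xi|\le\delta$, so the term equals $\rho_j^{-1}\min(\xi^2,\delta^2)$. Hence
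$$\mathbb EZ(\theta)\le\rho_Jk=n/4,\qquad\theta\in\Gamma.\tag{12}$$

*A small net.* Let $\mathcal N$ be a maximal subset of $\Gamma$ whose points are at mutual distance greater than $2\delta\sqrt{n/\lambda}$. It is finite and nonrandom. By (12) and Markov's inequality, for each $\theta\in\mathcal N$ the event $\mathcal G\cap\{Z(\theta)\le n\}$ has probability at least $1/4$. So some outcome in $\mathcal G$ has $Z(\theta)\le n$ for at least a quarter of the points of $\mathcal N$.

For this outcome and these points, replace the entries of $A\theta$ of modulus at most $\delta$ by zero, and round the others toward zero to multiples of $\delta$. The error has norm at most $\delta\sqrt n$, so distinct points give distinct rounded vectors. A rounded vector has at most $n$ nonzero entries. They lie in the levels $j\le J$, which contain at most $\exp(CJ)$ indices, and each takes one of at most $3/\delta$ values. Therefore
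$$\#\mathcal N\le\exp(C_1Jn),$$
with $C_1$ depending only on $R$.

*All signals.* The variable $Z(\theta)$ is a sum of independent terms in $[0,1]$. Thus $\mathbb E\exp Z(\theta)\le\exp(2\mathbb EZ(\theta))\le\exp n$, and
$$\Pr\Bigl\{\max_{\mathcal N}Z>(C_1+2)Jn\Bigr\}\le\exp(-Jn)\le\exp(-rk).$$
By Borel–Cantelli there is an outcome in $\mathcal G$ at which, for each $l$, this event occurs for only finitely many pairs $(r,k)$. Fix that outcome. For the other pairs, the maximality of $\mathcal N$, (2) and $A^*A\le2I$ give
$$e(\delta,A\theta)\le CJn\,\delta^2\le C_\alpha r^5k\delta^2,\qquad\theta\in\Gamma.$$
The exceptional pairs are absorbed in $C_\alpha$, since $e(\delta,A\theta)\le2$. Given $\theta\in\mathcal T_\alpha$, take the least $k$ for which $\theta\in\Gamma$. This proves the lemma for $\alpha=1/l$ and dyadic $\delta$, and the general case follows by monotonicity. ∎

To remove redundancy we need rotations which nearly preserve sparsity.

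**Lemma 8** *Let $b_1,b_2,\dots$ be unit vectors with finite, disjoint supports. There is an orthogonal operator $W$ which maps each $b_k$ to a coordinate vector and satisfies*
$$e(\delta,Wx)\le C_M\log(1/\delta)\bigl(\delta^2+e(\delta,x)\bigr),\qquad\|x\|\le M,\quad0<\delta\le\tfrac12.$$

**Proof.** $W$ will act separately on each support, and as the identity elsewhere. Let $b$ be one of the vectors. Give each subset $F$ of its support the weight $w(F)=\|b1_F\|^2$. Starting from singletons, repeatedly merge the two sets of least weight. When $F$ and $F'$ are merged, record a unit vector in the span of $b1_F$ and $b1_{F'}$ which is orthogonal to $b$. The recorded vectors, together with $b$, form an orthonormal basis on the support. We take them as the rows of $W$ there.

Let $\{i\}=F_0\subset F_1\subset\cdots$ be the successive sets containing $i$. The set merged with $F_{l+1}$ contains a set which was passed over when $F_l$ was merged. Hence $w(F_{l+2})\ge2w(F_l)$. Column $i$ of $W$ has at most one nonzero entry for each $l$, and its modulus is at most
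$$|b(i)|/\sqrt{w(F_l)}\le2^{-(l-1)/4}.$$
So each column is within $C2^{-L/4}$ of a vector with at most $L$ nonzero entries.

Write $x=x'+x''$, where $x'$ consists of the $s$ entries of modulus greater than $\delta$. Then $\|x'\|_1\le M^2/\delta$. For some $L\le C_M\log(1/\delta)$, the vector $Wx'$ is therefore within $\delta$ of a vector with at most $sL$ nonzero entries. Since $e(\delta,x)=s\delta^2+\|x''\|^2$, the result follows from (1) and (2). ∎

**Lemma 9** *Let $A$ be a frame, $\Theta_1\subset\Theta_2\subset\cdots$ classes, and $\kappa>0$. There is a basis $B$ such that $B^*B-A^*A$ is compact with norm at most $\kappa$, and for every $n$,*
$$e(\delta,B\theta)\le C_n\log(1/\delta)\bigl(\delta^2+e(\delta,A\theta)\bigr),\qquad\theta\in\Theta_n,\quad0<\delta\le\tfrac12.$$

**Proof.** The idea is to fill the complement of the range of $A$ using directions in which the classes are extremely thin.

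Insert infinitely many zero rows, so that the range $V$ of $A$ has infinite codimension. Let $(z_l)$ be an orthonormal basis of $V^\perp$, and let $\beta>0$ be small.

Choose orthonormal vectors $x_k\in V$, and unit vectors $b_k$ with finite disjoint supports, such that $\|x_k-b_k\|\le\beta2^{-k}$. To do so, take $x_k$ orthogonal to its predecessors and vanishing on the earlier supports, and let $b_k$ be a normalized truncation of $x_k$. Replace $A$ by $WA$, with $W$ from Lemma 8, and rotate $V,z_l,x_k,b_k$ accordingly. This leaves $A^*A$ unchanged and costs the factor $\log(1/\delta)$ allowed in the statement. The $b_k$ are now distinct coordinate vectors.

We choose indices $k_1<k_2<\cdots$ recursively. At step $m$, put $y_m=z_l$ if $m=2l-1$, and $y_m=x_{k_l}$ if $m=2l$. Choose a finitely supported unit vector $\tilde y_m$ within $\beta2^{-m}$ of $y_m$, and let
$$t_m=\sum_{i\le m}(1+\#\operatorname{supp}\tilde y_i).$$
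Since $A\Theta_m$ is compact, we can take $k_m$ so large that
$$|\langle A\theta,b_{k_m}\rangle|\le\exp(-t_m),\qquad\theta\in\Theta_m.\tag{13}$$

For $x\in V$ define
$$Ux=x+\sum_m\langle x,x_{k_m}\rangle(y_m-x_{k_m}),\qquad Lx=x+\sum_m\langle x,b_{k_m}\rangle(\tilde y_m-b_{k_m}).$$
Let $V'$ be the orthogonal complement of $\{x_{k_m}\}$ in $V$. The map $U$ fixes $V'$ and sends $(x_{k_m})$ to $(y_m)$, which is an orthonormal basis of $(V')^\perp$. So $U$ is an isometry of $V$ onto $\ell^2$. The $m$-th terms of the two series differ by a finite-rank operator of norm at most $4\beta2^{-m}$. Thus $L-U$ is compact, with norm at most $4\beta$. For small $\beta$, $B=LA$ is a basis, and $B^*B-A^*A$ is as required.

Let $\theta\in\Theta_n$, and let $m_0$ be the least $m\ge n$ with $\exp(-t_m)\le\delta$. In the series for $B\theta-A\theta$, the terms with $m<m_0$ occupy at most $t_n+\log(1/\delta)$ coordinates. By (13), the remaining terms have total norm at most $3\delta$. Hence $e(\delta,B\theta-A\theta)\le C_n\delta^2\log(1/\delta)$, and (2) finishes the proof. ∎

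Theorem 6 follows from Lemmas 7 and 9, each used with $\kappa/2$, on taking $\Theta_n=\mathcal T_{1/n}$. ∎

## 7 Existence of a Best Basis

It remains to combine a sequence of increasingly good frames into one basis. We use each frame on a finite range of coordinates, and pass gradually from one frame to the next.

**Lemma 10** *Let $\Theta$ be a class and $0\le p_0<2$. Suppose that for all $p>p_0$ and $\eta>0$ there is a frame $A$ of distortion at most $\eta$ with $p^*(A\Theta)<p$. Then there are a.o. bases $B$, of arbitrarily small distortion, with $p^*(B\Theta)\le p_0$.*

**Proof.** Fix $\eta\in(0,1/4)$, and let $\eta_k=\eta2^{-k}$. Let $p_k<2$ decrease strictly to $p_0$. Choose frames $A_k$ of distortion at most $\eta_k$ with $p^*(A_k\Theta)<p_k$. The set $A_k\Theta$ is compact in $\ell^2$ and bounded in $\ell^p$ for some $p<p_k$. Hence
$$\sup_\Theta\|(I-P_N)A_k\theta\|_{p_k}\to0,\qquad N\to\infty.\tag{14}$$

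Let $U_k=A_k(A_k^*A_k)^{-1/2}$, an isometry. As $N\to\infty$, the finite-rank operators $U_k^*P_NU_k-U_{k+1}^*P_NU_{k+1}$ are uniformly bounded and tend strongly to 0. They therefore tend weakly to 0 in the Banach space of compact operators, whose dual is the trace class. By Mazur's theorem, for any $N_k$ there is a finite convex combination $D_k$ of projections $P_N$, $N\ge N_k$, with
$$\|U_k^*D_kU_k-U_{k+1}^*D_kU_{k+1}\|\le\eta_k.\tag{15}$$
Put $D_0=0$, and choose $N_k$ and $D_k$ alternately. Using (14), take $N_k$ so large that
$$D_{k-1}\le P_{N_k},\qquad\|(I-P_{N_k})U_kP_k\|\le1/k,\qquad\sup_\Theta\|(I-P_{N_k})A_{k+1}\theta\|_{p_{k+1}}\le2^{-k}.\tag{16}$$

Form $A$ by stacking the operators $(D_k-D_{k-1})^{1/2}A_k$, each of which has finitely many nonzero rows. We have
$$\sum_{k\le m}U_k^*(D_k-D_{k-1})U_k=U_m^*D_mU_m+\sum_{k<m}\bigl(U_k^*D_kU_k-U_{k+1}^*D_kU_{k+1}\bigr).$$
The first term on the right tends strongly to $I$, by the middle condition in (16). Replacing $U_k$ by $A_k$ on the left changes the $k$-th term by a finite-rank operator of norm at most $3\eta_k$. With (15), this shows that $A^*A-I$ is compact and has norm at most $4\eta$.

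Let $p>p_0$. Block $k+1$ of $A\theta$ uses only coordinates beyond $N_k$. By (16), its $\ell^p$ norm is at most $2^{-k}$ once $p_{k+1}\le p$. So $A\Theta$ is bounded in $\ell^p$, and $p^*(A\Theta)\le p_0$. Now apply Lemma 9 with $\kappa=\eta$ and all $\Theta_n=\Theta$. ∎

**Proof of Theorem 4.** We begin with an observation. If $A$ is an a.o. basis, then $(AA^*)^{-1/2}=I+L$ with $L$ compact. The operators $(I+P_NL)A$ converge in norm to an orthogonal operator. Thus *the distortion of an a.o. basis can be made arbitrarily small by changing finitely many rows.* Such a change does not affect the critical exponent.

For (a), let $p_0$ be the infimum of $p^*(A\Theta)$ over a.o. bases. If $p_0=2$, take $A_0=I$. Otherwise the observation supplies the hypothesis of Lemma 10, and the lemma supplies $A_0$.

For (b), inequality (6) shows that no frame has exponent below the right side of (8). Together with the observation, it shows that no a.o. basis has exponent below the right side of (7).

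Conversely, rescale so that $\Theta\subset\mathcal T_\alpha$, and suppose $K=K_{p,\eta}(\Theta)<\infty$. Theorem 5 gives a transform of distortion at most $\eta$ with $e_\nu(\delta,\theta)\le K\delta^{2-p}$ on $\Theta$. Theorem 6 gives a basis $B$ of distortion at most $2\eta$ with $p^*(B\Theta)\le p$. This proves (8). If $K_{p,\eta}$ is finite for every $\eta\in(0,1)$, Lemma 10 applies with $p_0=p$, and gives (7). ∎

One consequence is that the worst case is no harder than a suitable average case.

**Corollary 11** *A minimally tail compact class $\Theta$ has a least favorable prior. That is, there is a random element $X$ of $\Theta$ such that $\mathbb E\|AX\|_p^p=\infty$ for every a.o. basis $A$ and every $0<p<p^\sharp(\Theta)$.*

**Proof.** We may assume $p^\sharp>0$. Let $p_k$ increase strictly to $p^\sharp$. By (7), $K_{p_k,\eta_k}=\infty$ for some $\eta_k>0$. For $k,m\ge1$, choose a pair of order $p_k$ with $\operatorname{tr}Q-\eta_k\operatorname{tr}|Q|\ge2^{k+m}$. Let $X$ be the mixture of the corresponding random elements, with weights $2^{-k-m}$. By (6), $\mathbb E\|AX\|_{p_k}^{p_k}=\infty$ for frames of distortion at most $\eta_k$. By the observation above, this holds for every a.o. basis. Since $AX$ is bounded, it also holds for smaller exponents. ∎

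A second consequence is that a best basis can always be obtained by sampling a system with the symmetries of the class.

**Corollary 12** *Let a minimally tail compact class be invariant under a strongly continuous orthogonal action of a compact group $G$. Then Theorem 6, applied to a suitable $G$-invariant transform, produces a best a.o. basis.*

**Proof.** Take $A_0$ of distortion less than 1, and let $\nu$ be the Haar average of the images of $\nu_{A_0}$ under $G$. Then $S_\nu-I=\int g(A_0^*A_0-I)g^{-1}dg$ is compact, with norm less than 1. By (3) and the invariance of $\Theta$, we have $\sup_\Theta\int|\langle\theta,u\rangle|^pd\nu<\infty$ for all $p\in(p^\sharp,2]$. ∎

## 8 Application: Oscillating Singularities

Mallat's heuristic, as proved in [6], says that wavelets are best for superpositions of singularities in arbitrary positions. The singularities considered there do not oscillate. Write $\chi(x)=\exp(2\pi ix)$, fix $a\ge1$ and $0<\gamma<1$, and consider on the circle
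$$\sigma_\omega(t)=\operatorname{Re}\sum_{k\ge1}k^{-a}\chi(kt+\omega k^\gamma),\qquad0\le\omega\le1.$$
These are Hardy's series [20, Ch. V]. For $\omega>0$ they oscillate faster and faster as $t$ approaches the singular point 0 from one side. Let $\mathcal O$ be the closed absolutely convex hull of all translates of all the $\sigma_\omega$. In the trigonometric basis, $\mathcal O$ is minimally tail compact.

**Theorem 13** *The best exponent for $\mathcal O$ is given by*
$$1/p^\sharp(\mathcal O)=a+\tfrac12-\tfrac\gamma4,$$
*and no frame has a smaller exponent. The periodic Meyer wavelet basis has $1/p^*\le a+\frac12-\frac\gamma2$. The minimax risk over $\mathcal O$ in white noise of level $\epsilon$ is $O(\epsilon^{2-q}\sqrt{\log(1/\epsilon)})$, where $1/q=a+\frac12$.*

So wavelets are not best here, and the best basis does not attain the minimax rate. By [6, Section 9], a solid orthosymmetric set has $\sup e(\epsilon,\theta)$ bounded by a constant times its minimax risk. Every such subset of $\mathcal O$, in any orthonormal coordinates, therefore has exponent at most $q<p^\sharp$. Hyperrectangles cannot give the right lower bound.

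**Proof.** Put $1/p_0=a+1/2-\gamma/4$, so that $p_0<1$.

*A moment inequality.* Let $f$ be a random element of $\mathcal O$, and let $X=M^{-1}\sum_{m\le M}s_mf_m$, with independent signs $s_m$ and independent copies $f_m$. Then $X\in\mathcal O$. Suppose $Y=\langle f,u\rangle$ satisfies $\mathbb EY^4\le CM(\mathbb EY^2)^2$. Then $\langle X,u\rangle$ has variance $\mathbb EY^2/M$, and its fourth moment is at most $C+3$ times the squared variance. Hölder's inequality gives
$$\mathbb E|\langle X,u\rangle|^p\ge c\,(\mathbb EY^2/M)^{p/2}.\tag{17}$$

*Khintchine pairs.* Let $f$ be the Fejér mean of $\sigma_\omega(\cdot-t)$ with multipliers $(1-|k|/n)_+$, where $(t,\omega)$ is uniform on $[0,1]^2$. It is an average of translates, so it lies in $\mathcal O$. For a real unit vector $u$,
$$Y=\operatorname{Re}\sum_kz_k\,\chi(-kt+\omega k^\gamma),$$
where $z_k=(1-k/n)k^{-a}\overline{\hat u(k)}$ for $1\le k<n$, and $z_k=0$ otherwise. Thus $\mathbb EY^2=\frac12\sum|z_k|^2$. Parseval's identity in $t$ gives
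$$\mathbb EY^4\le\sum_s\int_0^1\Bigl|\sum_kz_kz_{s-k}\,\chi(\omega\psi_s(k))\Bigr|^2d\omega,\qquad\psi_s(x)=x^\gamma+(s-x)^\gamma.$$
On the relevant range, $\psi_s''\le-\gamma(1-\gamma)n^{\gamma-2}$. So for each $k$, at most $CM$ indices $k'$ have $|\psi_s(k)-\psi_s(k')|\le1$, where $M=\lceil n^{1-\gamma/2}\rceil$. Majorize $1_{[0,1]}$ by an integrable function whose Fourier transform is supported in $[-1,1]$, and expand the square. Only such pairs $k,k'$ contribute, and so
$$\mathbb EY^4\le CM\sum_{s,k}|z_kz_{s-k}|^2\le CM(\mathbb EY^2)^2.$$

Let $\Pi$ be the projection on the frequencies $1\le|k|\le n/2$. Then $\mathbb EY^2\ge cn^{-2a}\|\Pi u\|^2$, and (17) gives
$$\mathbb E|\langle X,u\rangle|^p\ge cn^{-p/p_0}\|\Pi u\|^p\ge cn^{-p/p_0}\langle\Pi u,u\rangle.$$
This is a Khintchine pair with $Q\ge0$ and $\operatorname{tr}Q\asymp n^{1-p/p_0}$. Hence $K_{p,\eta}=\infty$ for all $p<p_0$ and $\eta<1$.

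*A transform.* Choose a real $g\in C_c^\infty(-1,1)$ with $\sum_{m\in\mathbb Z}g(x-m)^2=1$. For $m,k\ge1$ let $g_m(k)=g(k^{\gamma/2}-m)$ and $d_m=\sum_kg_m(k)^2$. When $d_m>0$, define the unit vectors
$$u_{m,t}(x)=(2/d_m)^{1/2}\operatorname{Re}\sum_{k\ge1}g_m(k)\chi(k(x-t)).$$
Give the family $u_{m,t}$ the measure $2d_m\,dt$, and add a unit mass at the constant function. By Parseval's identity, this is a transform with $S_\nu=I$.

Let $n_m=m^{2/\gamma}$ and $D_m=n_m/m$, so that $d_m\asymp D_m$ for large $m$. Substituting $k=n_m+D_ms$ gives $k^{\gamma/2}=m(1+s/m)^{\gamma/2}$ and $k^\gamma=m^2(1+s/m)^\gamma$. Apart from a phase which is affine in $k$, it follows that
$$g_m(k)\,k^{-a}\chi(\omega k^\gamma)=n_m^{-a}G(s),$$
where the support and $C^2$ norm of $G$ are bounded uniformly in $\omega$ and large $m$. Summing by parts twice gives
$$|\langle\sigma_\omega,u_{m,t}\rangle|\le Cn_m^{-a}D_m^{1/2}\bigl(1+D_m\operatorname{dist}(t,t_0)\bigr)^{-2}$$
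for some point $t_0$ of the circle. By translation and convexity,
$$\int_0^1|\langle f,u_{m,t}\rangle|\,dt\le Cn_m^{-a}D_m^{-1/2}=Cn_m^{-1/p_0},\qquad f\in\mathcal O.$$
For $p_0<p\le1$, Jensen's inequality now yields
$$\int|\langle f,u\rangle|^pd\nu\le C\sum_m m^{-1}n_m^{1-p/p_0}<\infty.$$
By (5), $K_{p,\eta}<\infty$ for all $\eta$. Theorem 4 gives the first assertion.

*Wavelets.* Let $u$ be one of the $n=2^j$ Meyer wavelets of level $j$, and let $f=\sigma_1(\cdot-t)$ with $t$ uniform. Then $\mathbb EY^2\asymp n^{-2a}$. Van der Corput's second derivative test [20, Ch. V] bounds sums of $\chi(kt+k^\gamma)$ over intervals with $k\asymp n$ by $Cn^{1-\gamma/2}$. Partial summation gives $Y^2\le Cn^{1-\gamma}\,\mathbb EY^2$. So (17) applies with $M=\lceil n^{1-\gamma}\rceil$. Summing it over the level gives the lower bound $cn^{1-p(a+1/2-\gamma/2)}$, which proves the second assertion.

*Minimax risk.* We observe $y=\theta+\epsilon z$ in trigonometric coordinates. Keep the first $n$ coordinates of $y$, project $(P_N-P_n)y$ on the convex set $\mathcal O'=(P_N-P_n)\mathcal O$, and set the remaining coordinates to zero. The projection $\hat x$ satisfies $\|\hat x-x\|^2\le\epsilon\langle z,\hat x-x\rangle$, where $x=(P_N-P_n)\theta$. So the risk is at most
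$$n\epsilon^2+\epsilon\,\mathbb E\sup_{x\in\mathcal O'}\langle z,x\rangle+CN^{1-2a}.$$
The supremum may be taken over the functions $\pm\sigma_\omega(\cdot-t)$. A dyadic block of frequencies of size $m$ contributes a Gaussian process in $(t,\omega)$ with variance at most $Cm^{1-2a}$ and expected Lipschitz constant at most $Cm^{2-a}$. A grid of spacing $m^{-2}$ bounds its expected supremum by $Cm^{1/2-a}\sqrt{\log m}$. The middle term is therefore at most $C\epsilon n^{1/2-a}\sqrt{\log n}$. Take $n\asymp\epsilon^{-q}$ and $N\asymp\epsilon^{-2}$. ∎

## 9 Statistical Estimation

The exponent $p^\sharp$ describes the limits of all coordinatewise rules, and not only of thresholding. We observe $y=\theta+\epsilon z$, with $z$ standard Gaussian white noise. A *diagonal estimator* in the basis $A$ estimates each coefficient $\langle\theta,v_i\rangle$ by a measurable function of $\langle y,v_i\rangle$ alone, and then applies $A^{-1}$. The functions may depend on $i$, $\epsilon$ and $\Theta$, but the basis does not depend on $\epsilon$. The risk is $\mathbb E\|\hat\theta-\theta\|^2$.

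**Theorem 14** *Let $\Theta$ be minimally tail compact, with $t\Theta\subset\Theta$ for $|t|\le1$. Soft thresholding in $A_0$ has maximum risk $O(\epsilon^{2-p})$ for every $p>p^\sharp(\Theta)$. No diagonal estimator in any a.o. basis has this property for some $p<p^\sharp(\Theta)$.*

**Proof.** In any basis $A$, the risk is equivalent to the sum of the coordinatewise risks, and $\langle y,v_i\rangle$ is normal with standard deviation $\epsilon\|v_i\|\asymp\epsilon$.

Choose $N\le\epsilon^{-C}$ with $\|A\|\,\|\theta-P_N\theta\|\le\epsilon/2$ on $\Theta$. If $|\langle\theta,v_i\rangle|>\epsilon$ for some $\theta\in\Theta$, then $\|P_Nv_i\|\ge c\epsilon$. Since $\sum\|P_Nv_i\|^2\le N\|A\|^2$, there are at most $\epsilon^{-C}$ such indices. We threshold these coefficients and set the others to zero.

The oracle inequality of [9] says that soft thresholding of $n$ variables $N(\xi_i,1)$ at level $\sqrt{2\log n}$ has total risk at most $(2\log n+1)(1+\sum\min(\xi_i^2,1))$. It involves only the marginal laws. Our risk is therefore at most $C\log(1/\epsilon)(\epsilon^2+e(\epsilon,A\theta))$. With $A=A_0$, this is the first assertion.

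For the second, fix $\theta\in\Theta$ and an index $i$ with $\xi=\langle\theta,v_i\rangle\ne0$. Put $h=\min(1,\epsilon/|\xi|)$. For $t\in[-1,0]$, the means of $\langle y,v_i\rangle$ under $t\theta$ and $(t+h)\theta$ differ by $\min(|\xi|,\epsilon)$. The two risks in coordinate $i$ therefore sum to at least $c\min(\xi^2,\epsilon^2)$. Integrating over $t$ and summing over $i$, we find that the maximum risk is at least $c\,e(\epsilon,A\theta)$. Since $p^*(A\Theta)\ge p^\sharp(\Theta)$, the assertion follows. ∎

## 10 When Exact Orthogonality is a Disadvantage

Formula (7) would be false if $p^\sharp$ were defined using only orthonormal bases.

**Proposition 15** *There is a convex, minimally tail compact class with $p^\sharp(\Theta)\le5/6$ and $p^*(U\Theta)\ge1$ for every orthogonal $U$.*

**Proof.** Split the coordinates into consecutive blocks $\theta^{(j)}$ of length $n=2^j$, $j\ge1$. Let
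$$\Theta_0=\Bigl\{\theta:\sum_j2^{j/5}\|\theta^{(j)}\|_1\le1\Bigr\}.$$
This is a Besov body, and Hölder's inequality gives $p^*(\Theta_0)\le5/6$. Let $H_j$ be the normalized Walsh–Hadamard matrix of order $n$. It is symmetric and orthogonal, with trace 0 and entries $\pm n^{-1/2}$. Put $T=\bigoplus_j(I+H_j/(2j))^{1/2}$ and $\Theta=T\Theta_0$. Since $T^{-1}$ is an a.o. basis, $p^\sharp(\Theta)\le5/6$.

Let $b_i\in\mathbb R^n$ be the rows of $UT$ restricted to block $j$. Then $\sum_i b_i\otimes b_i=I+H_j/(2j)$, and so
$$\frac n{2j}=\sum_i\langle H_jb_i,b_i\rangle\le\sum_i\min\bigl(\|b_i\|^2,\,n^{-1/2}\|b_i\|_1^2\bigr)\le\sqrt2\,n^{-1/4}\sum_i\|b_i\|_1.$$
The last step bounds the minimum by the geometric mean. Hence one of these $n$ columns of $UT$ has $\ell^1$ norm at least $cn^{1/4}/j$. That column, multiplied by $n^{-1/5}$, belongs to $U\Theta$. So $U\Theta$ is unbounded in $\ell^1$. ∎

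## 11 Discussion

### 11.1 Theoretical Implications

For a minimally tail compact class, the best basis problem is now a pair of dual convex problems. An upper bound calls for a measure on the sphere, with no need to discretize or orthogonalize. A lower bound calls for an inequality on single vectors. Theorem 4 guarantees that the two bounds can be made to meet.

By Theorem 6 and (8), the exponent of thresholding cannot be improved by redundancy, by continuous parameters, or by a random choice of basis. These statements concern coefficients computed linearly from the signal. A nonlinear search for sparse expansions in a redundant dictionary is a different problem.

We leave three questions open. Do (7) and (8) hold for all compact classes? Is the infimum over all bases in (8) always attained? Is the infimum over exactly orthonormal bases always attained?

### 11.2 Practical Implications

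Our bases come from a random construction, and we give no fast algorithm for them. Lemma 9 uses infinite dimension in an essential way, so it does not provide square transforms for signals of fixed length. The results do indicate where to search. By Corollary 12, for translation-invariant classes on the circle it suffices to optimize over undecimated filter banks, possibly with a continuum of filters.

### 11.3 Relation to Other Work

Kashin [17] used cubes to prove lower bounds valid in all orthonormal systems. Donoho extended the results of [6] to bit-level coding [7] and, through embedded hypercubes, to dictionaries [8]. DeVore, Petrova and Temlyakov [5] treated error in $L^p$. These papers establish optimality for classes which contain enough cubes. Coifman and Wickerhauser [4] select a basis from a given library. We know of no earlier existence theorem or exact formula for general classes. The model for Definition 3 is the proof of [6, Lemma 4].

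Discretization of continuous frames with control of $\ell^p$ norms is the subject of coorbit theory [10, 11], which assumes integrability and oscillation conditions on the reproducing kernel. Freeman and Speegle [12] showed that every bounded continuous frame can be sampled to a frame, and Bownik [3] obtained nearly optimal frame bounds. Those theorems concern the $\ell^2$ norm. In finite dimensions, random sampling of $L^p$ norms was developed in [2, 19]. Theorem 6 adds control of the thresholding error, simultaneously for all thresholds and all signals with polynomial tails, and it yields a basis.

Several of our devices are borrowed. The finite-dimensional step of Theorem 5 parallels Holevo's duality for accessible information [16], in which the ensemble is fixed and Shannon entropy replaces the $p$-th power. Lemma 8 uses an unbalanced Haar basis [13] on a Huffman tree. Lemma 9 is a form of the Naimark dilation of a frame [15], carried out inside the original space. The use of Mazur's theorem in Lemma 10 follows Arveson's construction of quasicentral approximate units [1]. Corollary 12 is the averaging argument of Hunt and Stein, and the fourth moment bound in Section 8 is a standard argument from Fourier restriction theory. Background on frames and continuous transforms can be found in [14].

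## References

[1] Arveson, W. (1977). Notes on extensions of $C^*$-algebras. *Duke Math. J.* **44**, 329–355.

[2] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* **162**, 73–141.

[3] Bownik, M. (2024). Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. arXiv:2405.18235.

[4] Coifman, R.R. and Wickerhauser, M.V. (1992). Entropy-based algorithms for best basis selection. *IEEE Trans. Inform. Theory* **38**, 713–718.

[5] DeVore, R., Petrova, G. and Temlyakov, V. (2003). Best basis selection for approximation in $L_p$. *Found. Comput. Math.* **3**, 161–185.

[6] Donoho, D.L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

[7] Donoho, D.L. (1996). Unconditional bases and bit-level compression. *Appl. Comput. Harmon. Anal.* **3**, 388–392.

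[8] Donoho, D.L. (2001). Sparse components of images and optimal atomic decompositions. *Constr. Approx.* **17**, 353–382.

[9] Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[10] Feichtinger, H.G. and Gröchenig, K. (1989). Banach spaces related to integrable group representations and their atomic decompositions, I. *J. Funct. Anal.* **86**, 307–340.

[11] Fornasier, M. and Rauhut, H. (2005). Continuous frames, function spaces, and the discretization problem. *J. Fourier Anal. Appl.* **11**, 245–287.

[12] Freeman, D. and Speegle, D. (2019). The discretization problem for continuous frames. *Adv. Math.* **345**, 784–813.

[13] Girardi, M. and Sweldens, W. (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.* **3**, 457–474.

[14] Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis.* Birkhäuser, Boston.

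[15] Han, D. and Larson, D.R. (2000). Frames, bases and group representations. *Mem. Amer. Math. Soc.* **147**, no. 697.

[16] Holevo, A.S. and Utkin, A.V. (2025). Quantum accessible information and classical entropy inequalities. arXiv:2506.06700.

[17] Kashin, B.S. (1985). On approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov.* **172**, 187–191.

[18] Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**, 60–72.

[19] Schechtman, G. and Zvavitch, A. (2001). Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Math. Nachr.* **227**, 133–142.

[20] Zygmund, A. (1959). *Trigonometric Series*, Vol. I, second edition. Cambridge University Press.
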